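# Sharp Kernel Methods for Causal Functions: Minimax Uniform Error and Confidence Bands for Every Kernel and Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Xu and Gretton bound the sup norm error of kernel estimators of dose, heterogeneous and incremental response curves by RKHS norm rates. We replace those rates by the minimax error for the kernel and design at hand, plus a remainder that is negligible whenever that error has a polynomial exponent. For nonparametric dose response curves, the match includes the leading constant. Conditional and heterogeneous curves incur a second term, which we show to be necessary up to a constant factor. No logarithm is lost, and no spectral decay, entropy bound or quantitative overlap is assumed. The error bound is a statistic, so it also gives a uniform confidence band. Our main tool is a randomization that makes a regression estimate Gaussian in total variation, with known covariance, in dimension almost as large as the sample size.

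## 1 Introduction

### 1.1 Motivation

An analyst who picks a dose from an estimated response curve needs the estimate to be accurate at all doses at once. Singh, Xu and Gretton [1] give such a guarantee for treatments and covariates in arbitrary Polish spaces. Suppose the outcome regression has smoothness $c\in(1,2]$ relative to a reproducing kernel Hilbert space (RKHS), and the covariance eigenvalues are $O(j^{-b})$. Their Theorem 6.1 bounds the sup norm error of the dose response by

$$O_p\big(n^{-(c-1)/\{2(c+1/b)\}}\big).\tag{1}$$

For conditional and heterogeneous curves, a second term of the same form accounts for a conditional mean embedding. They leave uniform confidence bands as an open question.

The bound (1) comes from estimating the entire regression in RKHS norm. It is never faster than $n^{-1/4}$, and it ignores both which curve is wanted and how well the observed treatments cover it. We look for the best possible replacement. Our benchmark is an oracle who knows the law of treatment and covariates, knows that the noise is Gaussian, and may use any estimator.

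### 1.2 Contribution

Conceptually, we show that the oracle's knowledge has no first order value. Data with an unknown design and unknown heteroscedastic noise can be converted into an asymptotically Gaussian observation of the regression, at an arbitrarily small cost in variance (Theorem 4.1). The conversion works in dimensions where the central limit theorem fails in total variation.

Statistically, we attain the oracle's sup norm error within a factor $1+\delta$, plus the cost of learning the reweighting distribution and a remainder (Theorem 6.1). This holds for every $c>1$ and implies the rates of [1]. It comes with a confidence band of the same radius. In a smooth scalar example where (1) is at best $n^{-1/5}$, we obtain $(\log n/n)^{3/8}$ with its exact constant.

Computationally, our proposal has limits. The Gaussian conversion takes polynomial time, but the later steps generally have no closed form, and we do not claim that they are efficient. The estimator is randomized and takes the smoothness parameters and a variance bound as inputs. When reweighting dominates the error, we obtain the optimal order but not the optimal constant.

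## 2 Related work

The rates in [1] rest on the RKHS norm theory of Fischer and Steinwart [2]; see [3] for conditional mean embeddings. The closest later work on dose response is by Kim and Wang [4]. Under quantitative overlap, they obtain optimal rates for integrated error, pointwise error and regret. They allow $c=1$, which we do not. Mou et al. [5] treat one linear functional without overlap and are instance optimal up to constants. Tuo and Zou [6] and Peng [7] give sup norm bounds for kernel ridge regression. Singh and Vijaykumar [8] construct bands for it by Gaussian approximation in RKHS norm. These works do not attain the minimax sup norm error for a general kernel and design.

Exact sup norm constants for classical smoothness classes go back to Korostelev [9], Donoho [10] and Tsybakov [11]. Transferring procedures from a Gaussian model is the idea of asymptotic equivalence [12, 13, 14], where the design and the noise family are specified. Here both are unknown. Our bands account for worst case bias, as in [15].

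Several proof devices are borrowed. Moment matching multipliers come from the wild bootstrap [16, 17], and padding the variance in Lindeberg's method comes from martingale limit theory [18]. Randomized conversion to Gaussian data appears in average case reductions [19]. Recovering a vector from its one dimensional projections follows [20], and the truncated second moment method follows [21]. To our knowledge, the Gaussian conversion in Lemma 4.2 and the covariance correction in Algorithm 4.2 are new.

## 3 Causal functions

We observe $n$ independent copies of $(Y,W)$, where $W=(D,X)$ or $W=(D,V,X)$ collects treatment and covariates. We call the law of $W$ the *design*. Let $\gamma_0(w)=E(Y\mid W=w)$, and let $\mathcal H$ be the tensor product of the RKHSs for the components of $W$. Each feature map is written $\phi$.

**Assumption 3.1 (Regularity).** The spaces are Polish. The kernels are continuous and bounded, and are scaled so that all features have norm at most one. For incremental functions, $\nabla_d\phi(d)$ is also continuous with norm at most one. For some $K\ge\sigma>0$, the noise $\varepsilon=Y-\gamma_0(W)$ satisfies
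$$E(|\varepsilon|^k\mid W)\le k!\,\sigma^2K^{k-2}/2\qquad(k\ge2).$$

We maintain the identifying assumptions of [1]. By their Theorem 4.1, each causal function has the form
$$\theta_0(t)=\langle\gamma_0,u_t\rangle,\qquad u_t=a_t\otimes\mu(z_t),$$
with the following ingredients.

| Causal function | $t$ | $a_t$ | $\mu(z_t)$ |
|---|---|---|---|
| Dose response $E\{Y^{(d)}\}$ | $d$ | $\phi(d)$ | $E\phi(X)$ |
| Shifted dose response $\tilde E\{Y^{(d)}\}$ | $d$ | $\phi(d)$ | $\tilde E\phi(X)$ |
| Conditional response $E\{Y^{(d)}\mid D=z\}$ | $(d,z)$ | $\phi(d)$ | $E\{\phi(X)\mid D=z\}$ |
| Heterogeneous response $E\{Y^{(d)}\mid V=z\}$ | $(d,z)$ | $\phi(d)\otimes\phi(z)$ | $E\{\phi(X)\mid V=z\}$ |

Incremental functions replace $\phi(d)$ by $\nabla_d\phi(d)$. For the second row, we also observe an independent sample of $\tilde n$ covariates from the shifted population. In the last two rows, $Z$ denotes the conditioning variable. Write $U=(u_t)$, and note that $\|u_t\|\le1$.

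Let $T=E\{\phi(W)\otimes\phi(W)\}$ and $T'=E\{\phi(Z)\otimes\phi(Z)\}$. Both have trace at most one.

**Assumption 3.2 (Smoothness).** For some $c>1$, with $r=(c-1)/2$, we have $\gamma_0=T^rg$ with $\|g\|\le R$. In the last two rows, for some $c'>1$, with $r'=(c'-1)/2$, we also have $\mu(z)=\Gamma (T')^{r'}\phi(z)$ with $\|\Gamma\|_{HS}\le R'$.

These are the source conditions of [1], without the restriction $c,c'\le2$.

Each target is continuous in $t$. We may therefore estimate it on a countable dense set and extend the estimate by upper limits, without increasing the sup norm error.

## 4 Algorithm

### 4.1 RKHS background

Fix $\kappa$ with $1/c<\kappa<\min\{1,1/(c-1)\}$, and put $\tau=n^{-\kappa}$. Then, at polynomial rates,
$$n\tau\to\infty,\qquad n\tau^c\to0,\qquad n^{\min(r,1/2)}\tau^r\to\infty.\tag{2}$$
Let $L$ be the least integer above $2/(1-\kappa)$. Fix a tolerance $\delta\in(0,1)$ and put $\delta_0=\delta/1000$.

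Unless stated otherwise, constants $C$, terms $o(1)$ and the phrase "large $n$" depend only on $\delta,\sigma,K$, on $c,R,\kappa$, and on the primed counterparts of the latter. They do not depend on the kernels or the design. The letter $\xi$ denotes a standard Gaussian vector.

Given an empirical version $T_0$ of $T$, define the spectral projections
$$\Pi_0=1(T_0\ge\tau),\qquad\Pi=1(T\ge\tau).$$
The range $\mathcal H_0$ of $\Pi_0$ has dimension $N\le1/\tau$. Inverses of $T_0$ are taken on $\mathcal H_0$. The whitened feature $\psi(w)=T_0^{-1/2}\Pi_0\phi(w)$ satisfies $\|\psi(w)\|^2\le1/\tau$ and can be computed from a kernel matrix.

### 4.2 Gaussian representation

Define Hermite polynomials by $\exp(tx-t^2y/2)=\sum_kH_k(x,y)t^k/k!$.

**Lemma 4.1 (Multipliers).** There is a finitely supported random pair $(A,B)$ with $B\ge0$ such that
$$EB\le1+\delta_0,\qquad EA=1,\qquad EH_k(A,B)=0\quad(2\le k\le L).$$

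**Algorithm 4.1 (Gaussian sum).** The inputs are $\zeta_1,\dots,\zeta_m\in\mathbb R^N$ and a variance $\bar v$. Draw independent copies $(A_i,B_i)$ and an independent $\xi$. Return
$$G=\sum_iA_i\zeta_i+\Sigma_+^{1/2}\xi,\qquad\Sigma=\bar vI-\sum_iB_i\zeta_i\zeta_i^\top,$$
where $\Sigma_+$ is the positive part of $\Sigma$.

**Lemma 4.2 (Total variation bound).** Let the $\zeta_i$ be i.i.d., and put $\bar\zeta=mE\zeta_1$. For $0<s\le\bar v$,
$$d_{TV}\{G,\mathcal N(\bar\zeta,\bar vI)\}\le\Pr(\Sigma\not\succeq sI)+C\left\{\frac{mE\|\zeta_1\|^L}{s^{L/2}}+\frac{\|\bar\zeta\|^2}{ms}\right\}.$$

Applied to regression scores, this lemma removes the unknown noise law. The mean of the scores still involves the unknown $T$. Repeated Newton steps move that dependence into the covariance, where one reused Gaussian vector cancels it.

**Algorithm 4.2 (Gaussian regression estimate).** The input is $m$ observations, where $\delta_0n/2\le m\le n$.

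1. Form $L+1$ blocks of size $\lfloor\delta_0m/(L+1)\rfloor$. Compute $T_0$ from one of them. From another, compute a least squares coefficient $x_L$ of $Y$ on $\psi(W)$. Number the other blocks $1,\dots,L-1$, and let block $0$ contain all remaining observations. Let $m_l$ be the size of block $l$.
2. Set $v_l=(1+4\delta_0)\sigma^2/m_l$ and $v=(1+\delta_0)v_0$. Let $\beta(x)=\sum_{l<L}\beta_lx^l$ be the Taylor polynomial at zero of $(v-\sum_{l<L}v_lx^{2l})^{1/2}$. Draw one standard Gaussian $\xi_*\in\mathcal H_0$.
3. For $l=L-1,\dots,0$, apply Algorithm 4.1 with variance $v_l$ to the vectors
$$\zeta_i=m_l^{-1}\psi(W_i)\{Y_i-\langle x_{l+1},\psi(W_i)\rangle\}$$
from block $l$. Call the result $G_l$, and set $x_l=x_{l+1}+G_l+\beta_l\xi_*$.
4. Return $\tilde\gamma=T_0^{-1/2}x_0$.

By construction, $\sigma^2/m\le v\le(1+7\delta_0)\sigma^2/m$. Define
$$\mathcal F=\{T_0^rg:g\in\mathcal H_0,\ \|g\|\le(1+\delta_0)R\}.$$

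**Theorem 4.1 (Gaussian representation).** Suppose Assumptions 3.1 and 3.2 hold. There is an event $\mathcal E$, determined by $T_0$ and of probability $1-o(1)$, on which the law of $\tilde\gamma$ given $T_0$ is within total variation $o(1)$ of
$$\mathcal N(\Pi_0\gamma_0,\ vT_0^{-1}).$$
On this event, for large $n$, we also have $\Pi_0\gamma_0\in\mathcal F$ and $\|\gamma_0-\Pi_0\gamma_0\|\le2R\tau^r$.

Supplements A and B contain the proofs.

### 4.3 Estimator and band

Consider estimating $t\mapsto\langle f,u_t\rangle$ from one draw of $\mathcal N(f,vT_0^{-1})$, where $f\in\mathcal F$. Given $U$, this finite dimensional *Gaussian problem* is completely specified. Let $q(U,\alpha)$ be the infimum of the radii for which some rule has sup norm error within that radius with probability at least $1-\alpha$, for every $f\in\mathcal F$. Rules may be randomized.

**Algorithm 4.3 (Causal functions).** Fix a level $\alpha$, and hold out $\lfloor\delta_0n\rfloor$ observations.

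1. Compute $\tilde\gamma$ from the other observations. Let $\check\gamma$ be the projection of $1(T_0\ge n^{-1/4})\tilde\gamma$ onto the ball of radius $2R$ in $\mathcal H$.
2. From the held out data, or the shifted sample, compute $\hat u_t=a_t\otimes\hat\mu(z_t)$, an estimate $\hat h(t)$ of $\langle\check\gamma,u_t\rangle$, and a scale $\hat q'$. In the first two rows, $\hat\mu$ is the mean of the $k$ available covariate features, $\hat h(t)=\langle\check\gamma,\hat u_t\rangle$, and $\hat q'=(\delta_0k)^{-1/2}$. For the last two rows, see Supplement C.2.
3. Put $\hat q=q(\hat U,\alpha+2\delta_0)+1/n$. Apply to $\tilde\gamma$ a rule that attains this radius at this level, and call the result $\check\theta$.
4. Return the estimate and radius
$$\hat\theta(t)=\check\theta(t)-\langle\check\gamma,\hat u_t\rangle+\hat h(t),$$
$$\hat w=\hat q+2R\tau^r\sup_t\|(I-\Pi_0)\hat u_t\|+(4+16R)\hat q'.$$

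## 5 Comparison to normal approximation

The rule in step 3 may be nonlinear and discontinuous, which is why we need approximation in total variation. An ordinary central limit theorem does not supply it.

For example, take $N$ cells with $n/N$ observations each and bounded, skewed noise. Let $S_1,\dots,S_N$ be the standardized cell means. The statistic $N^{-1/2}\sum_jH_3(S_j,1)$ has bounded variance and a mean of order $N/\sqrt n$, while its Gaussian counterpart has mean zero. The two laws therefore separate when $N^2\gg n$. Wasserstein approximations such as [22] likewise require $N^2\ll n$.

Our dimension can be as large as $n^\kappa$, with $\kappa$ near one. Lemma 4.2 covers this range because the multipliers cancel as many moments as we need.

## 6 Uniform consistency

### 6.1 Minimax background

**Definition 6.1 (Oracle radius).** Fix the design and $U$, and let the noise be $\mathcal N(0,\sigma^2)$, independent of $W$. Then $w_n(\alpha)$ is the infimum of those $w$ for which some possibly randomized estimator satisfies
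$$\sup_{\gamma_0=T^rg,\ \|g\|\le R}\Pr(\|\tilde\theta-\theta_0\|_\infty>w)\le\alpha .$$
The estimator may depend on the design and on $U$.

Gaussian noise satisfies Assumption 3.1. Thus no estimator or band can guarantee a radius below $w_n(\alpha)$ at level $\alpha$ in our model. Define the remainder
$$\omega_n=n^{-1}+\tau^{c/2}\sup_t\|(T+\tau)^{-1/2}u_t\|\ \le\ n^{-1}+\tau^r .$$

Let $g_n(\alpha)$ be the analogous radius in the *sequence model*. There one observes the coefficients of $\gamma_0$ in the $\mathbb L^2$ orthonormal eigenfunctions of $T$, with independent $\mathcal N(0,\sigma^2/n)$ errors. This radius depends on the kernels and design only through $(T,U)$.

**Proposition 6.1 (Sequence form).** For large $n$,
$$w_n(\alpha+\delta)\le(1+\delta)g_n(\alpha)+C\omega_n,$$
and the same holds with $w_n$ and $g_n$ exchanged.

It remains to price the reweighting. In the first two rows, set $w_n'=n^{-1/2}$ and $w_n'=\tilde n^{-1/2}$ respectively, and $\omega_n'=0$.

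In the last two rows, consider the *scalar problem*: sup norm regression of a real outcome on $Z$, with smoothness $(c',R')$, noise constants $\sigma=K=1$, and representers $\phi(z)$. Let $w_n'$ be its oracle radius at level $\delta_0$ with $2n$ observations, and let $\omega_n'$ be its remainder.

### 6.2 Sharp rates

**Theorem 6.1 (Sharp uniform error and confidence bands).** Suppose Assumptions 3.1 and 3.2 hold, and let $\alpha\in(0,1)$. For each causal function in Section 3 and large $n$, with probability at least $1-\alpha-\delta$,
$$\|\hat\theta-\theta_0\|_\infty\ \le\ \hat w\ \le\ (1+\delta)\,w_n(\alpha)+C(w_n'+\omega_n+\omega_n').$$

In particular, $\hat\theta\pm\hat w$ is a confidence band that is valid uniformly over the model. The proof is in Supplement C. Its main step shows that the Gaussian problem can simulate the oracle's data, so that its minimax radius is essentially no larger than the oracle's.

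In the rest of this section, constants may depend on the design and on $\alpha$.

**Corollary 6.1 (Rates of [1]).** Under the assumptions of [1, Theorem 6.1], the bound in Theorem 6.1 is at most a constant times the corresponding rate there.

*Proof.* By [2, Theorem 1], kernel ridge regression with penalty $n^{-1/(c+1/b)}$ has RKHS error of order (1), uniformly over the source ball. The oracles may use this estimator, which bounds $w_n$ and the scalar radius $w_n'$. Moreover $\omega_n=o(n^{-(c-1)/(2c)})$, and likewise for $\omega_n'$. ∎

Call the problem *identified* if $u_t\perp\ker T$ for all $t$ and, where relevant, $\phi(z)\perp\ker T'$ for all $z$. This says that a function vanishing almost surely contributes nothing to the target. It holds whenever the design has full support.

**Corollary 6.2 (No logarithm, and the leading constant).** Suppose the problem is identified, $\alpha<1/2$, and $0\le a\le1/2$. The following hold on the event of Theorem 6.1, for large $n$.

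1. If $w_n(\alpha)+w_n'=O(r_n)$ for some $r_n=n^{-a+o(1)}$, then $\hat w\le Cr_n$.
2. If $w_n(\alpha)=n^{-a+o(1)}$ and $w_n'=o\{w_n(\alpha)\}$, then $\hat w\le(1+2\delta)w_n(\alpha)$.

For the dose response and its derivative, the condition on $w_n'$ in part 2 says only that the rate is slower than $n^{-1/2}$.

For conditional and heterogeneous curves, $w_n'$ can dominate. It is unavoidable when the strata of $Z$ share a subpopulation in which covariates matter.

**Proposition 6.2 (The second term is necessary).** Let $c\le2$, and fix a law that satisfies the assumptions with radii $R/2$ and $R'/2$. Suppose there is a signed measure $\nu$ of total mass zero such that $|\nu|\le\Pr(X\in\cdot\mid Z=z)$ for all $z$, and
$$\inf_z\ \sup_{t:z_t=z}\Big|\Big\langle\gamma_0,\ a_t\otimes\int\phi\,d\nu\Big\rangle\Big|>0 .$$
Consider all laws that satisfy the assumptions with radii $R,R'$ and whose design has density in $[1/2,3/2]$ relative to the fixed one. If an estimator has radius $r_n$ at level $\delta_0/2$ over these laws, then $w_n'\le Cr_n$ for large $n$.

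Finally, we evaluate the oracle radius in an example with an arbitrary covariate kernel.

**Proposition 6.3 (An explicit constant).** Let $D$ be uniform on $\mathbb R/\mathbb Z$ and independent of $X$. Let the treatment kernel be stationary, with Fourier coefficients $\eta_j=\eta_0(1+|j|)^{-2s}$ for some $s>1/2$. Let $(\nu_l,e_l)$ be the positive eigenvalues and $\mathbb L^2$ orthonormal eigenfunctions of the covariate kernel, and suppose $E\phi(X)\ne0$. Put
$$p=\frac1{2sc},\qquad\Xi=\frac{2\pi p}{\sin\pi p}\sum_l\{Ee_l(X)\}^2(\eta_0\nu_l)^{1/(2s)} .$$
Then for the dose response and every $\alpha\in(0,1/2)$,
$$w_n(\alpha)\sim\frac12\left\{\Xi\left(\frac{R^2}p\right)^p\left(\frac{2p\sigma^2\log n}{(1-p)n}\right)^{1-p}\right\}^{1/2}.$$

By Corollary 6.2, our estimator attains this radius within a factor $1+2\delta$, without knowing the design or the noise law. Taking $s=1$ and $c=2$ gives the comparison in Section 1.2. The remaining proofs for this section are in Supplement D.

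## A Gaussian sum proof

*Proof of Lemma 4.1.* Write $h_k(x)=H_k(x,1)$. Let $Q$ be the Gauss–Hermite law on $L+1$ nodes, so that $\int h_jh_k\,dQ=k!\,1(j=k)$ for $j,k\le L$. For large $y$, put $p=\delta_0/y^2$ and
$$b_1=1/y,\qquad b_2=0,\qquad b_k=-\frac{(1-p)h_k(1)}{py^k}\quad(3\le k\le L).$$
All $b_k$ tend to zero as $y\to\infty$. Hence $(1+\sum_kb_kh_k/k!)\,dQ$ is a probability law for large $y$. Let $S$ have this law.

Set $(A,B)=(1,1)$ with probability $1-p$, and $(A,B)=(yS,y^2)$ otherwise. Then $EB=1-p+\delta_0$, and
$$EH_k(A,B)=(1-p)h_k(1)+py^kb_k .$$
This equals one for $k=1$. It equals zero for $2\le k\le L$, since $h_2(1)=0$. ∎

*Proof of Lemma 4.2.* Fix a measurable $f:\mathbb R^N\to[0,1]$, and let $F(x,\Sigma)=Ef(x+\Sigma^{1/2}\xi)$. Write $\partial_\zeta$ for the derivative in $x$ along $\zeta$. Differentiating the Gaussian density gives
$$|\partial_\zeta^kF(x,\Sigma)|\le C_k(\|\zeta\|/\sqrt s)^k\qquad(\Sigma\succeq sI/2).\tag{3}$$

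**1. One summand.** Let $\bar B\ge1$ bound $B$. Suppose $\Sigma\succeq sI$, and call $\zeta$ *small* if $\bar B\|\zeta\|^2\le s/2$. For small $\zeta$, put
$$g(t)=F(x+tA\zeta,\ \Sigma-t^2B\zeta\zeta^\top),\qquad0\le t\le1 .$$
By the heat equation, $g'(t)$ equals $(A\partial_\zeta-tB\partial_\zeta^2)F$ at the same arguments. It follows that $g^{(k)}(0)=H_k(A,B)\partial_\zeta^kF(x,\Sigma)$. Also, $g^{(L)}(t)$ is a combination, with bounded coefficients, of derivatives of orders $L$ to $2L$.

Taylor's theorem, Lemma 4.1 and (3) now give
$$E_{A,B}\{1(\zeta\text{ small})g(1)\}\ge F(x,\Sigma)+\partial_\zeta F(x,\Sigma)-C(\|\zeta\|/\sqrt s)^L.$$
If $\zeta$ is not small, the right side is negative once $C$ is large enough. The inequality therefore holds for all $\zeta$.

Average over $\zeta=\zeta_1$, and apply (3) with $k=2$ in the direction $\bar\zeta/m$. This yields
$$E\{1(\zeta_1\text{ small})g(1)\}\ge F(x+\bar\zeta/m,\Sigma)-\Delta,\tag{4}$$
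where $\Delta=C\{E\|\zeta_1\|^Ls^{-L/2}+\|\bar\zeta\|^2/(m^2s)\}$.

**2. Telescoping.** Define
$$\Sigma_j=\bar vI-\sum_{i\le j}B_i\zeta_i\zeta_i^\top,\qquad\Phi_j=1(\Sigma_j\succeq sI)\,F\Big(\sum_{i\le j}A_i\zeta_i+(1-j/m)\bar\zeta,\ \Sigma_j\Big).$$
Conditioning on the first $j-1$ summands and applying (4),
$$E\Phi_j\ge E\Phi_{j-1}-\Delta-\Pr(\Sigma_{j-1}\succeq sI,\ \Sigma_j\not\succeq sI).$$
The events in the last term are disjoint, because $\Sigma_j$ decreases. Moreover $\Phi_0=Ef(\bar\zeta+\bar v^{1/2}\xi)$ and $E\Phi_m\le Ef(G)$. Sum over $j$ and take the supremum over $f$. ∎

## B Gaussian representation proof

### B.1 Lemmas

We use Minsker's operator Bernstein inequality [23] in the following form. Let $X_i$ be independent, centred, self adjoint Hilbert–Schmidt operators with $\|X_i\|\le u$ and $\|\sum EX_i^2\|\le y$. For $x\ge\sqrt y+u/3$,
$$\Pr\Big(\Big\|\sum X_i\Big\|>x\Big)\le14\Big\{1+\frac{\operatorname{tr}\sum EX_i^2}y\Big\}\exp\Big(-\frac{x^2}{2y+2ux/3}\Big).\tag{5}$$

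One consequence will be called the *matrix law of large numbers*. Take $k$ i.i.d. positive semidefinite $N\times N$ matrices with norm at most $u$ and bounded mean. If $u\log(2N)/k\to0$, their average is within $o_p(1)$ of its mean in operator norm.

Let $M=E\{\psi(W)\psi(W)^\top\mid T_0\}$, where $W$ is a fresh draw.

**Lemma B.1.** On an event $\mathcal E$ of probability $1-o(1)$,
$$T+\tau\preceq2(T_0+\tau),\qquad\|M-I\|\le C\Big(\frac{\log n}{n\tau}\Big)^{1/2},\qquad\|T^r-T_0^r\|=o(\tau^r).$$

*Proof.* Suppose $T_0$ uses $k\asymp n$ observations. Apply (5) to
$$k^{-1}(T+a)^{-1/2}\{\phi(W_i)\otimes\phi(W_i)-T\}(T+a)^{-1/2}$$
with $u=y=1/(ka)$. The trace ratio is at most $1/a$. Take $\ell=C\log n/n$ with $C$ large. A union bound over dyadic $a$, and monotonicity of the left side below, give with probability $1-o(1)$
$$\|(T+a)^{-1/2}(T_0-T)(T+a)^{-1/2}\|\le\tfrac12\sqrt{\ell/a}\qquad(\ell\le a\le1).\tag{6}$$
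The first two claims follow at $a=\tau$, since $T_0+\tau\preceq2T_0$ on $\mathcal H_0$.

For $0<s<1$, use the representation
$$T_0^s-T^s=\frac{\sin\pi s}\pi\int_0^\infty a^s\{(T+a)^{-1}-(T_0+a)^{-1}\}\,da .$$
The term in braces has norm at most $1/a$ for $a\le\ell$. By (6) and the resolvent identity, its norm is at most $\sqrt\ell\,a^{-3/2}$ on $[\ell,1]$, and at most $\sqrt\ell\,a^{-2}$ for $a\ge1$. Hence
$$\|T_0^s-T^s\|\le C\ell^{\min(s,1/2)}\log n .$$
If $r<1$, take $s=r$. Otherwise write $r=js$ with $j$ an integer and $s\in[1/2,1)$, and telescope the $j$th powers. The third claim follows from (2). ∎

**Lemma B.2.** On $\mathcal E$ and for large $n$, the following hold.

1. If $f=T^rg$, then $\Pi_0f=T_0^rg_1$ for some $g_1\in\mathcal H_0$. Put $e=f-\Pi_0f$.
2. If $f=T_0^rg$, then $\Pi f=T^rg_1$ for some $g_1$. Put $e=f-\Pi f$.

In both cases,
$$\|g_1\|\le(1+\delta_0)\|g\|,\qquad\|e\|\le2\tau^r\|g\|,\qquad\|(T+\tau)^{1/2}e\|\le4\tau^{c/2}\|g\| .$$

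*Proof.* In case 1, write $f=T_0^rg+(T^r-T_0^r)g$. The first two bounds follow from Lemma B.1, because $\|T_0^{-r}\Pi_0\|\le\tau^{-r}$ and $\|(I-\Pi_0)T_0^r\|\le\tau^r$. For the third,
$$\langle e,(T+\tau)e\rangle\le2\langle e,(T_0+\tau)e\rangle\le4\tau\|e\|^2 .$$
In case 2, exchange $T$ and $T_0$ for the first two bounds, and use $\langle e,(T+\tau)e\rangle\le2\tau\|e\|^2$ for the third. ∎

### B.2 Proof of Theorem 4.1

Condition on $T_0$ in $\mathcal E$. The last sentence of the theorem is Lemma B.2. We prove the Gaussian approximation in steps, writing $f_x=\langle x,\psi(\cdot)\rangle$.

**1. The centre.** Put $x_*=T_0^{1/2}\Pi_0\gamma_0$ and $x^\circ=M^{-1}E\{\psi(W)Y\}$. With $e=\gamma_0-\Pi_0\gamma_0$, we have $x^\circ-x_*=M^{-1}E\{\psi(W)e(W)\}$. Bessel's inequality and Lemma B.2 give
$$\|x^\circ-x_*\|+\|\gamma_0-f_{x^\circ}\|_{\mathbb L^2}\le C\tau^{c/2}=o(n^{-1/2}),\qquad\|\gamma_0-f_{x^\circ}\|_\infty\le C\tau^r.\tag{7}$$

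**2. The starting value.** With probability $1-o(1)$, the least squares block has empirical Gram matrix at least $I/2$, and $\gamma_0-f_{x^\circ}$ has empirical $\mathbb L^2$ norm at most $n^{-1/2}$ there. This follows from the matrix law of large numbers, (7) and Markov's inequality. Condition also on such values of the $W_i$ in that block.

For fixed $a\in\mathcal H_0$, there are weights with $\sum p_i^2\le C\|a\|^2/n$ such that
$$\langle a,x_L-x^\circ\rangle=\sum_ip_i\{\varepsilon_i+(\gamma_0-f_{x^\circ})(W_i)\}.$$
Apply the Marcinkiewicz–Zygmund inequality to the noise and Cauchy–Schwarz to the rest. For $l=L$, this gives
$$\{E|\langle a,x_l-x^\circ\rangle|^k\}^{1/k}\le C_k\|a\|n^{-1/2}\qquad(k\ge2).\tag{8}$$

**3. The ideal chain.** The scores in round $l$ have expected sum $M(x^\circ-x_{l+1})$. Define an ideal chain by replacing $G_l$ with this mean plus an independent $\sqrt{v_l}\,\xi_l$. With $Q=I-M$, it satisfies
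$$x_l-x^\circ=Q(x_{l+1}-x^\circ)+\sqrt{v_l}\,\xi_l+\beta_l\xi_* .$$
The numbers $nv_l$ and $n(v-v_0)$ are bounded above and away from zero. Therefore $|\beta_l|\le Cn^{-1/2}$, and (8) holds for every $l$ in the ideal chain. For the same reason,
$$\Big|\beta(x)^2+\sum_{l<L}v_lx^{2l}-v\Big|\le C|x|^L/n\qquad(|x|\le1).$$

Given $x_L$, the ideal $x_0$ is Gaussian with mean $x^\circ+Q^L(x_L-x^\circ)$. Since $Q$ is symmetric, its covariance is
$$\sum_{l<L}v_lQ^{2l}+\beta(Q)^2=vI+O(\|Q\|^L/n)$$
in operator norm. By Pinsker's inequality and (8), its total variation distance from $\mathcal N(x^\circ,vI)$ is at most $C\|Q\|^L\sqrt N$. This is $o(1)$ by Lemma B.1 and the choice of $L$. By (7), we may replace $x^\circ$ by $x_*$.

**4. The actual chain.** Couple the two chains maximally, one round at a time. Their total variation distance is at most the sum of the bounds in Lemma 4.2, each averaged over the ideal law of $x_{l+1}$. Take $s=\delta_0\sigma^2/m_l$.

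Put $\rho_i=(\gamma_0-f_{x_{l+1}})(W_i)$. Block $l$ is independent of $x_{l+1}$, so (7) and (8) give
$$(E|\rho_i|^k)^{1/k}\le C_k\{\tau^r+(n\tau)^{-1/2}\}.$$
The last two terms in Lemma 4.2 therefore have expectations at most $Cn(n\tau)^{-L/2}$ and $CN/n$. Both tend to zero. Taking $k$ large also gives $\max_i|\rho_i|=o_p(1)$.

It remains to check that $\Sigma\succeq sI$ with probability $1-o(1)$, that is,
$$m_l^{-1}\sum_iB_i(\varepsilon_i+\rho_i)^2\psi(W_i)\psi(W_i)^\top\preceq(1+3\delta_0)\sigma^2I.\tag{9}$$
Assumption 3.1 gives $\max_i|\varepsilon_i|\le\log^2n$ with probability $1-o(1)$. Truncate at this level and apply the matrix law of large numbers. With $\varepsilon_i$ alone, the matrix in (9) has norm at most $(1+\delta_0)\sigma^2+o_p(1)$. With $\rho_i$ alone, it has norm $o_p(1)$. The triangle inequality for the square roots of the quadratic forms proves (9).

Thus the actual $x_0$ is within total variation $o(1)$ of $\mathcal N(x_*,vI)$. Multiply by $T_0^{-1/2}$. ∎

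## C Uniform consistency proof

### C.1 Comparison with the oracle

**Lemma C.1.** Let $k\in\{n,2n\}$ and $\Lambda=(1+\delta_0)^2\sqrt{kv}/\sigma$. On $\mathcal E$ and for large $n$,
$$q(U,\alpha+\delta_0)\le\Lambda w_k(\alpha)+C\omega_n,\qquad\tau^r\sup_t\|(I-\Pi_0)u_t\|\le2\omega_n .$$

*Proof.* Since $q$ is an infimum over all rules, we may bound it using a rule that depends on the true design.

Given $\tilde f\sim\mathcal N(f,vT_0^{-1})$, draw $W_1',\dots,W_k'$ from the design. Given these points, the values $\tilde f(W_i')$ are jointly Gaussian with means $f(W_i')$. Their covariance has norm $v\|\sum_i\psi(W_i')\psi(W_i')^\top\|$, which is at most $\Lambda^2\sigma^2$ with probability $1-o(1)$. Add independent Gaussian noise to make the covariance $\Lambda^2\sigma^2I$, and divide by $\Lambda$. The result is a regression sample with mean function $f/\Lambda$ and the oracle's noise.

By Lemma B.2, $\Pi f/\Lambda$ lies in the oracle's source ball. The residual $e=f-\Pi f$ has $\|e\|_{\mathbb L^2}^2=o(1/n)$ and $\sup_t|\langle e,u_t\rangle|\le C\omega_n$. By Pinsker's inequality, dropping $e$ changes the law of the sample by $o(1)$. Apply an oracle estimator with radius arbitrarily close to $w_k(\alpha)$, and multiply its output by $\Lambda$. This proves the first claim.

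The second claim follows from $I-\Pi_0\preceq2\tau(T_0+\tau)^{-1}\preceq4\tau(T+\tau)^{-1}$. ∎

**Lemma C.2.** There is $\kappa_0>0$ such that $\|\check\gamma-\gamma_0\|\le n^{-\kappa_0}$ with probability $1-o(1)$. In the Gaussian problem, the same holds for $\|\check\gamma-f\|$, uniformly over $f\in\mathcal F$.

*Proof.* In the Gaussian problem, the spectral truncation has bias at most $2Rn^{-r/4}$. It keeps at most $n^{1/4}$ eigenvalues, so its total variance is at most $vn^{1/2}$. Projection onto the ball does not increase the error. Theorem 4.1 transfers the conclusion to the data. ∎

### C.2 Reweighting

**Lemma C.3.** For large $n$, step 2 of Algorithm 4.3 can be carried out so that, with probability at least $1-192\delta_0-o(1)$,
$$\sup_t\|\hat u_t-u_t\|\le4\hat q'\log n,\qquad\sup_t|\hat h(t)-\langle\check\gamma,u_t\rangle|\le16R\hat q',\qquad\hat q'\le C(w_n'+\omega_n').$$
Moreover, $\hat U$ is independent of $(T_0,\tilde\gamma)$.

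*Proof.* In the first two rows this is Chebyshev's inequality. Consider the last two.

**1. Scalar outcomes.** Apply Algorithm 4.2 to the scalar problem on the held out data. Follow it with a rule within $1/n$ of the minimax radius at level $2\delta_0$. Let $\hat q'$ be the radius of that rule plus $2R'(\tau')^{r'}\sup_z\|(I-\Pi_0')\phi(z)\|$. This number depends only on the $Z_i$.

By Theorem 4.1, for any law in the scalar model, the sup norm error exceeds $\hat q'$ with probability at most $3\delta_0$. By Lemma C.1 with $k=2n$, we have $\hat q'\le C(w_n'+\omega_n')$ with probability $1-o(1)$.

**2. Vector outcomes.** Let $F(X)\in\ell^2$ have conditional mean $\Theta(z)$, and let $\varsigma$ be a sequence of independent signs. Call $\varsigma$ *admissible at scale $S$* if the held out sample of $(Z,\langle\varsigma,F(X)\rangle/S)$ is within total variation $1/n$ of a sample from the scalar model with regression $\langle\varsigma,\Theta\rangle/S$. Suppose that admissible signs have measure at least $23/24$.

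For each $\varsigma$, run step 1 and multiply by $S$ to obtain $\hat f_\varsigma$. An admissible run fails with probability at most $4\delta_0$. By Fubini's theorem and Markov's inequality, with probability at least $1-96\delta_0$, the bound
$$|\langle\varsigma,\Theta(z)\rangle-\hat f_\varsigma(z)|\le S\hat q'\tag{10}$$
holds for all $z$, on a set of signs of measure at least $11/12$.

Let $\hat\Theta(z)$ be any vector satisfying (10) on a set of that measure, or zero if there is none. The difference $h=\hat\Theta(z)-\Theta(z)$ then has $|\langle\varsigma,h\rangle|\le2S\hat q'$ on measure at least $5/6$. The Paley–Zygmund inequality gives $|\langle\varsigma,h\rangle|\ge\|h\|/2$ on measure at least $3/16>1/6$. Hence
$$\sup_z\|\hat\Theta(z)-\Theta(z)\|\le4S\hat q'.\tag{11}$$

**3. The estimate $\hat h$.** Condition on $\check\gamma$, and take its singular value decomposition $\sum_js_je_j'\otimes e_j$, with $e_j$ in the covariate RKHS. Put $F_j=s_je_j$. Every $\langle\varsigma,F\rangle$ has RKHS norm $\|\check\gamma\|\le2R$. By Assumption 3.2, every $\varsigma$ is therefore admissible at scale $4R$. Set $\hat h(t)=\sum_j\langle e_j',a_t\rangle\hat\Theta_j(z_t)$ and apply (11).

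**4. The estimate $\hat\mu$.** Take $F=\phi$, in the coordinates of an orthonormal basis $(e_j)$, and $S=\log n$. The outcome $Y_\varsigma=\sum_j\varsigma_je_j(X)$ has regression $(T')^{r'}g_\varsigma$, where $g_\varsigma=\sum_j\varsigma_j\Gamma^*e_j$. Since $E_\varsigma\|g_\varsigma\|^2\le(R')^2$, we have $\|g_\varsigma\|\le10R'$ on measure at least $99/100$. By Hoeffding's and Markov's inequalities, $E\{|Y_\varsigma|1(|Y_\varsigma|>S/6)\}\le n^{-3}$ outside a set of signs of measure $o(1)$.

Signs with both properties are admissible. To see this, clip $Y_\varsigma$ at $\pm S/6$, and let $d(Z)$ be the conditional mean of the part removed. Then $|d|\le S/3$ and $E|d(Z)|\le n^{-3}$. Add $\operatorname{sign}(d)S/3$ to the clipped outcome with probability $3|d|/S$. The new outcome is bounded by $S/2$, has the original regression, and differs from $Y_\varsigma$ with probability at most $n^{-2}$. Set $\hat\mu=\hat\Theta$ and apply (11). ∎

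### C.3 Proof of Theorem 6.1

Decompose the error as
$$\begin{aligned}\hat\theta(t)-\theta_0(t)={}&\{\check\theta(t)-\langle\Pi_0\gamma_0,\hat u_t\rangle\}-\langle(I-\Pi_0)\gamma_0,\hat u_t\rangle\\&+\langle\gamma_0-\check\gamma,\hat u_t-u_t\rangle+\{\hat h(t)-\langle\check\gamma,u_t\rangle\}.\end{aligned}$$

Condition on $T_0$ and $\hat U$. By Theorem 4.1, the first term is uniformly at most $\hat q$ in absolute value, except with probability $\alpha+2\delta_0+o(1)$. The second is at most $2R\tau^r\|(I-\Pi_0)\hat u_t\|$. On the events of Lemmas C.2 and C.3, the last two are at most $4\hat q'$ and $16R\hat q'$. Thus $\|\hat\theta-\theta_0\|_\infty\le\hat w$.

To bound $\hat w$, note that adding $\langle\check\gamma,\hat u_t-u_t\rangle$ to a Gaussian rule for $U$ gives a rule for $\hat U$. By Lemmas C.1–C.3,
$$q(\hat U,\alpha+2\delta_0)\le q(U,\alpha+\delta_0)+4\hat q'\le\Lambda w_n(\alpha)+C\omega_n+4\hat q' .$$
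Here $m\ge(1-\delta_0)n$, so $\Lambda\le1+\delta$. The middle term of $\hat w$ is at most $4R\omega_n+8R\tau^r\hat q'\log n$, and $\tau^r\log n\to0$. The total failure probability is at most $\alpha+194\delta_0+o(1)\le\alpha+\delta$. ∎

## D Sharpness proof

### D.1 Sequence form and remainder

*Proof of Proposition 6.1.* In either model, replacing $\gamma_0$ by $\Pi\gamma_0$ changes the law of the data by $o(1)$, since $n\tau^c\to0$. It changes the target by at most $C\omega_n$.

For a regression in the range of $\Pi$, the least squares coefficients are sufficient given the design points. They are Gaussian with covariance $\sigma^2n^{-1}\hat M^{-1}$, where $\hat M$ is the empirical Gram matrix of the retained eigenfunctions. The squares of these functions sum to at most $1/\tau$, so $\|\hat M-I\|=o_p(1)$. In the sequence model, the retained coordinates are sufficient and have covariance $\sigma^2n^{-1}I$. Adding Gaussian noise and dividing by $1+\delta$ converts either observation into the other, with parameter $\Pi\gamma_0/(1+\delta)$. ∎

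Corollary 6.2 follows from Theorem 6.1 and the next lemma, applied to both remainders.

**Lemma D.1.** Suppose $u_t\perp\ker T$ for all $t$. Let $\alpha<1/2$, and let $r_n=n^{-a+o(1)}$ with $0\le a\le1/2$. If $w_n(\alpha)$ or $g_n(\alpha)$ is $O(r_n)$, then $\omega_n=o(r_n)$.

*Proof.* The case $a=0$ is immediate. Otherwise fix $0<a'<a$ with $\kappa ca'>a$, which is possible because $\kappa c>1$.

For dyadic $x\le1$, let $u_{t,x}=1(x/2<T\le x)u_t$. Compare the two regressions $\pm\epsilon x^ru_{t,x}/\|u_{t,x}\|$ at sample size $k=\lceil x^{-c}\rceil$. For a small constant $\epsilon$, both lie in the source ball, and their total variation distance is below $1-2\alpha$. The minimax radius at sample size $k$ is thus at least $\epsilon x^r\|u_{t,x}\|$. It follows that $\|u_{t,x}\|\le Cx^{ca'-r}$.

If $ca'>r$, then $0<2(ca'-r)<1$, and
$$\tau^c\|(T+\tau)^{-1/2}u_t\|^2\le C\tau^c\sum_x\frac{x^{2(ca'-r)}}{x+\tau}\le C\tau^{2ca'} .$$
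If $ca'\le r$, the left side is at most $\tau^{2r}\le\tau^{2ca'}$. In both cases $\omega_n\le n^{-1}+Cn^{-\kappa ca'}=o(r_n)$. ∎

### D.2 Proof of Proposition 6.2

Start from $2n$ observations $(Z_i,Y_i')$ of the Gaussian scalar problem, with regression $f$. By Lemma C.2, the first half gives $\check f$ with $\|\check f\|\le2R'$, and with $\|\check f-f\|\le n^{-\kappa_0}$ with probability $1-o(1)$.

Fix an integer $j>\max(1,1/\kappa_0)$. Choose a bounded $h$ with $E\{h(\xi)H_k(\xi,1)\}=1(k=1)$ for $0\le k<j$. Such an $h$ exists because these functionals are linearly independent. Taylor's theorem gives $Eh(x+\xi)=x+O(|x|^j)$.

On the second half, put
$$J_i=\big[\check f(Z_i)+h\{Y_i'-\check f(Z_i)\}\big]/S,$$
where the constant $S$ is large enough that $|J_i|\le1$ and $R'/S\le\min(R',1)/2$. Draw $X_i$ from $\Pr(X\in\cdot\mid Z_i)+J_i\nu$. Draw any remaining component of $W_i$ from its fixed conditional law, and set $Y_i=\gamma_0(W_i)+\sigma\xi_i$. This sample is within total variation $o(1)$ of a sample from the *tilted law*, in which $f(z)\nu/S$ is added to the conditional law of $X$.

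The tilted law belongs to the stated class:

- Its design has relative density in $[1/2,3/2]$.
- Its operator $\Gamma$ gains a rank one term of norm at most $R'/2$.
- Its covariance satisfies $T_f\succeq T/2$. Since $2r\le1$, the Löwner–Heinz inequality gives $T^{2r}\preceq2T_f^{2r}$. By Douglas's lemma, $\gamma_0=T_f^rg_f$ with $\|g_f\|\le R$.

Its causal function is
$$\theta_0(t)+S^{-1}f(z_t)\Big\langle\gamma_0,\ a_t\otimes\int\phi\,d\nu\Big\rangle .$$
Apply the given estimator to the simulated sample. For each $z$, solve for $f(z)$ at an index $t$ where the inner product is bounded away from zero. This estimates $f$ with radius $Cr_n$ at level $\delta_0/2+o(1)$. ∎

### D.3 Proof of Proposition 6.3

By Proposition 6.1 and Lemma D.1, it suffices to treat the sequence model. Put $\bar e_l=Ee_l(X)$, so that $\sum\bar e_l^2\le1$. The target and constraint are
$$\theta_0(d)=\sum_{j,l}\bar e_l\gamma_{jl}\exp(2\pi\mathrm ijd),\qquad\sum_{j,l}|\gamma_{jl}|^2(\eta_j\nu_l)^{-c}\le R^2 .$$
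Define
$$\varrho^2=\frac{2p\sigma^2\log n}n,\quad\lambda=\frac{p\varrho^2}{(1-p)R^2},\quad\chi_{jl}=\frac1{1+\lambda(\eta_j\nu_l)^{-c}},\quad\Omega=\varrho\Big(\frac{\Xi\lambda^{-p}}{1-p}\Big)^{1/2}.$$
The claim is that $g_n(\alpha)\sim\Omega/2$. Integral comparison in $j$ and dominated convergence in $l$ give
$$\sum\bar e_l^2\chi_{jl}\sim\Xi\lambda^{-p},\qquad\sum\bar e_l^2\chi_{jl}^2\sim(1-p)\Xi\lambda^{-p}.\tag{12}$$
We also use the identity $(1-\chi_{jl})(\eta_j\nu_l)^c=\lambda\chi_{jl}$.

**1. Lower bound.** Fix $\epsilon\in(0,1)$. Take $\gamma_{jl}$ proportional to $\bar e_l\chi_{jl}$, with $\mathbb L^2$ norm $(1-\epsilon)\varrho$. By (12), this function is eventually in the source ball, and its dose response at zero is $\{1-\epsilon+o(1)\}\Omega$.

Consider $k=\lceil n^{p(1-\epsilon)}\rceil$ equally spaced translates in $d$. In noise units, each has norm $y=(1-\epsilon)\sqrt{2p\log n}$. The sequence $\sum_l\bar e_l^2\chi_{jl}^2$ is at most one and decreases in $|j|$. Summation by parts therefore bounds the inner products of distinct translates, in the same units, by $Cy^2k\lambda^p=o(1)$.

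Take the likelihood ratios of the translates against $\gamma=0$, and set each to zero where it exceeds $\exp(y^2/2+y^{3/2})$. Under $\gamma=0$, their average has mean $1-o(1)$ and second moment at most
$$e^{o(1)}+k^{-1}\exp(y^2/2+y^{3/2})=1+o(1).$$
So the mixture of the translates is within total variation $o(1)$ of the null. An estimator with radius below half their sup norm, at a level $\alpha<1/2$, would distinguish the two. Hence $g_n(\alpha)\ge\{1-\epsilon-o(1)\}\Omega/2$.

**2. Upper bound.** Put $J_\pm=\lambda^{-p}(\log\log n)^{\pm1}$. Let $\bar\theta$ be the truncation of $\theta_0$ to $|j|\le J_+$. Cauchy–Schwarz gives $\|\theta_0-\bar\theta\|_\infty=o(\Omega)$.

We combine three linear estimates of $\bar\theta$. The estimates $\hat\theta_\pm$ plug in the observed coefficients with $|j|\le J_\pm$. The estimate $\hat\theta_1$ plugs in those with $|j|\le J_+$, multiplied by $\chi_{jl}$.

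Use an equally spaced grid of $\lceil J_+\log n\rceil=n^{p+o(1)}$ points. By (12), Cauchy–Schwarz and a Gaussian union bound, the following hold with probability $1-o(1)$, uniformly over the source ball:

- The noise of $\hat\theta_1$ on the grid is at most $\{1-p+o(1)\}\Omega$. Its bias is at most $\{p+o(1)\}\Omega$ in sup norm and $R\sqrt\lambda$ in $\mathbb L^2$.
- The noise of $\hat\theta_-$ on the grid is $o(\Omega)$. Its bias is at most $\Omega(\log\log n)^C$ in sup norm and $\sqrt\lambda(\log\log n)^C$ in $\mathbb L^2$.

Call a grid point *active* if either bias exceeds $\Omega/\log n$ there in absolute value. The active set is not random. By the discrete Parseval identity, it has at most $(\log n)^C$ points. A union bound over this smaller set shows that the noise of both $\hat\theta_1$ and the unbiased $\hat\theta_+$ is $o(\Omega)$ on it.

Thus there is a deterministic $\iota=o(\Omega)$ such that, with probability $1-o(1)$,
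$$\begin{aligned}|\hat\theta_+-\bar\theta|&\le\iota,&|\hat\theta_1-\bar\theta|&\le p\Omega+\iota&&\text{at active points},\\|\hat\theta_--\bar\theta|&\le\iota,&|\hat\theta_1-\bar\theta|&\le(1-p)\Omega+\iota&&\text{at the other grid points}.\end{aligned}$$

At each grid point, retain $\hat\theta_+$ if it is within $p\Omega+2\iota$ of $\hat\theta_1$. Retain $\hat\theta_-$ if it is within $(1-p)\Omega+2\iota$ of $\hat\theta_1$. Output the average of the retained values. An accurate value is always retained, and two retained values differ by at most $\Omega+4\iota$. The error on the grid is therefore at most $\Omega/2+3\iota$.

Finally, $\bar\theta-\hat\theta_-$ is a trigonometric polynomial of degree at most $J_+$. By Bernstein's inequality for such polynomials, it varies by $o(\Omega)$ between grid points. Extend the difference between the output and $\hat\theta_-$ from the nearest grid point. The resulting sup norm error is at most $\{1/2+o(1)\}\Omega$. ∎
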